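# Approximation Schemes and the 3/2 Threshold for Container Delivery Scheduling in Space and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by shipments whose orders differ in destination and urgency, we study container delivery scheduling beyond its original one-dimensional form. Orders must be packed into as few containers as possible, and each container may incur an inventory cost of at most $B$. A 2-approximation is known when an order costs the gap between its due time and its delivery time. We let containers be delivered at the sites of a finite metric space of fixed doubling dimension, with rational distances. Every order's due site is available, and a site may receive several containers. For equally weighted orders, this is the minimum star cover problem. We give a polynomial-time $(3/2+\varepsilon)$-approximation for it. When costs are integers, we also give a $(1+\varepsilon)$-approximation running in time polynomial in the input size and $B$. Neither algorithm exceeds the bound $B$. The ratio $3/2+\varepsilon$ extends to weighted orders in normed spaces of fixed dimension, and to the time line with arbitrary order-specific monotone storage and backlog costs. In all three settings, no polynomial-time ratio below $3/2$ is possible unless $\mathcal P=\mathcal{NP}$, even asymptotically. With a fixed number of additional volume constraints, we obtain a $(1+\varepsilon)$-approximation that exceeds each bound by a factor of at most $1+\varepsilon$.

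## 1. Introduction

We consider a supplier who consolidates customer orders into shipping containers. Sharing a container saves transportation costs, but some of its orders then arrive too early or too late. Collins, Letsios and Mihaylov [7] model this trade-off by bounding the inventory cost of each container and minimizing the number of containers. In their model, all orders go to one distribution center, and each order costs the absolute difference between its due time and its delivery time. They give a 2-approximation algorithm. They ask whether solutions with a richer structure give better bounds, and how volume constraints can be handled.

Two assumptions of that model are restrictive. First, an order is wanted at a place as well as a time, so that a shared container incurs onward transport in addition to storage. Second, orders differ. A perishable product is expensive to store, and a late order may trigger a fixed penalty. We ask how well the problem can be approximated when either assumption is dropped.

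More formally, there is a set $\mathcal I$ of items and a finite set $\mathcal X$ of delivery *sites*, such as pairs of a place and a time. Item $i$ costs $\delta_i(x)$ if it is delivered at site $x$, and it costs nothing at its *due site* $p_i\in\mathcal X$. A container, or *bin*, is delivered at one site, and its items may cost at most $B$ in total. Several bins may use the same site. We consider two models.

- In the **metric model**, $\delta_i(x)=w_i\,d(p_i,x)$, where $w_i>0$ and $d$ is a metric of fixed doubling dimension.
- In the **curve model**, the sites are consecutive times. The function $\delta_i$ is non-increasing up to $p_i$, non-decreasing afterwards, and otherwise arbitrary.

Both models contain the problem of [7]. Let $\hat m$ be the optimal number of bins. For every fixed $\varepsilon>0$, we obtain deterministic algorithms with the following guarantees.

1. **An approximation scheme** (Theorem 12). In the metric model with equal weights and no volumes, we compute at most $(1+\varepsilon)\hat m$ bins of cost at most $(1+\gamma)B$, in time polynomial in the input size and $1/\gamma$. For integer costs and polynomially bounded $B$, this is a polynomial-time approximation scheme (PTAS) with no violation.
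2. **The approximation threshold** (Theorems 2 and 13). Without volumes, we compute at most $(3/2+\varepsilon)\hat m$ feasible bins in polynomial time. This holds in the metric model with equal weights, in normed spaces of fixed dimension with arbitrary weights, and in the curve model. In each case, $3/2$ cannot be lowered unless $\mathcal P=\mathcal{NP}$.
3. **Volume constraints** (Theorem 9). In both models, with a fixed number of volume constraints, we compute at most $(1+\varepsilon)\hat m$ bins in polynomial time. Each bound is exceeded by a factor of at most $1+\varepsilon$.

The exponents of the running times grow very quickly with $1/\varepsilon$. The results therefore concern approximability rather than practical computation.

**Related Work.** With equal weights, the metric model asks for the fewest stars of bounded total length that cover a set of points. Star covers were studied by Even et al. [8] and by Arkin, Hassin and Levin [2]. The latter obtain a constant ratio for the number of stars by splitting a $k$-median solution. Gamlath and Grinberg [10] give bicriteria algorithms for a variant in which clients need not be sites and each site is used at most once. To our knowledge, no approximation scheme for the number of stars was known in the plane, even for small integer distances.

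The companion problem fixes the number of stars and minimizes their largest cost. Ahmadian et al. [1] give a PTAS for it on the line and show that it is APX-hard in the plane. Their scheme yields $\hat m$ bins of cost $(1+\gamma)B$ in the model of [7], for constant $\gamma$. Bandyapadhyay et al. [5] give a Euclidean scheme whose running time is exponential in the number of stars. Geometric schemes for $k$-median and facility location [3] control the total cost, but not the cost of each cluster.

We use several established ideas. Our hubs are a form of portals [3], and we find them by cutting around smallest heavy balls, as in the separators of Bhattiprolu and Har-Peled [6]. We also use linear grouping [9], configuration programs [14], rounded dynamic programming [13], and the sparsity of basic solutions [15]. Lemma 7 is a Shapley–Folkman argument in the spirit of [4]. Delivering a bin at the due site of one of its items, so that this item becomes free, is the refinement idea of [7].

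**Contributions and Paper Organization.** A bin may be filled exactly, and its items may come from many distance scales. Hence, distances cannot simply be rounded, and no single scale splits an instance into small independent parts. Our main contribution is a decomposition that overcomes both obstacles. After a few items are discarded, each optimal bin consists of a *core*, drawn from one block that needs only constantly many bins, and *guests*, routed through a small set of hubs. Cores are handled with exact sizes, while guests are interchangeable.

Section 2 fixes notation and proves the lower bound. Section 3 constructs the blocks and hubs. Section 4 coordinates the blocks with a linear program and derives the result for volumes. Section 5 removes the violations of the inventory bound. Section 6 concludes.

## 2. Preliminaries

An instance has $n$ items, and its costs and distances are explicitly given rational numbers. Each item may also have $D-1$ volumes in $[0,1]$, where $D\ge1$ is fixed and every volume capacity is 1. Thus, $D=1$ is the problem without volumes. Unless stated otherwise, we scale costs so that $B=1$.

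The *size* $s_i(x)\in\mathbb Q^D_{\ge0}$ consists of $\delta_i(x)$ followed by the volumes of $i$. We compare vectors coordinatewise and write $|s|$ for the largest coordinate of $s$. A bin at $x$ is *feasible* if the sizes of its items sum to at most $\mathbf 1$. Fix an optimal solution $\hat{\mathcal S}$, and let $\hat x_i$ be the site at which it delivers $i$. Then
$$\sum_{i\in\mathcal I}|s_i(\hat x_i)|\le D\hat m. \tag{1}$$

In the metric model, every ball is covered by $\lambda$ balls of half its radius, where $\lambda$ is fixed. Finite subsets of a normed space of dimension $\Delta$ satisfy this with $\lambda=5^\Delta$. For the $\ell_1$ norm, unrestricted delivery points are covered too: coordinatewise medians are optimal, so $\mathcal X$ can be the grid spanned by the due sites.

We assume that $1/\varepsilon$ is an integer and $\varepsilon\le1/(10D)$. The notation $O(\cdot)$ hides factors depending only on $D$, $\lambda$ and $\Delta$, whereas a *constant* may also depend on $\varepsilon$. We prove bounds with error $O(\varepsilon)$, and the theorems follow by rescaling $\varepsilon$.

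A *$\nu$-net* of a ball is a maximal subset with pairwise distances greater than $\nu$. Every point of the ball is within distance $\nu$ of the net. If the radius is at most $8\nu/\varepsilon^2$, repeated halving shows that the net has at most
$$\Gamma=\lambda^{\lceil\log_2(16/\varepsilon^2)\rceil}$$
points. In the curve model, we set $\Gamma=1$.

Lemma 1 packs items that have small total size at few sites. Theorem 2 gives the lower bound.

**Lemma 1.** *Suppose that each item $i$ of a set $\mathcal J$ is given a site $x_i$, and that $q$ distinct sites occur. Then $\mathcal J$ can be packed in polynomial time into at most $q+2\sum_{i\in\mathcal J}|s_i(x_i)|$ feasible bins.*

*Proof.* Deliver each item with $|s_i(x_i)|>1$ alone at its due site. At each site, pack the other items by Next-Fit, using the numbers $|s_i(x_i)|$. Any two consecutive bins at a site hold more than 1, which gives the bound. ∎

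**Theorem 2.** *Consider integer due times and costs $\delta_i(x)=|p_i-x|$, without volumes. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm always uses at most $\rho\hat m+c$ feasible bins, for constants $\rho<3/2$ and $c$.*

*Proof.* Given positive integers $a_1,\dots,a_{2q}$ with sum $2A$, it is $\mathcal{NP}$-complete to decide whether $q$ of them sum to $A$ [11]. Set $L=(3q+2)A$ and $B=qL+(3q+1)A$. Create

- a *number item* due at $-(L+a_i)$, for each $i$;
- $3q$ *fillers* due at $A$;
- $2B/A+1$ *anchors* due at $0$, and equally many due at $3A$.

There are $O(q^2)$ items, and a translation makes all due times positive.

Suppose that the required subset exists. Deliver its number items at $3A$, the other number items and the fillers at $0$, and all anchors on time. Both bins cost exactly $B$.

Conversely, suppose that two bins suffice. We may deliver each at a median due time of its items. A bin at a due time other than $0$ holds at most $B/A$ of the anchors due at $0$. Hence, one bin is at $0$ and, similarly, the other is at $3A$. Since $(q+1)L>B$, each holds exactly $q$ number items. These cost $2qL+2A+3qA$ in total, and the fillers cost at least $3qA$. The sum is $2B$. Thus, both bins cost exactly $B$, and all fillers are delivered at $0$. The numbers in the bin at $3A$ therefore sum to $A$.

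Finally, take $N$ copies separated by gaps longer than $B$. The optimum is at most $2N$ for a yes-instance and at least $3N$ otherwise. For a large constant $N$, we have $2\rho N+c<3N$. ∎

## 3. Hub Decompositions

This section splits an instance into blocks that interact only through a few hubs. Section 3.1 treats the metric model and Section 3.2 the curve model.

A *hub* $h$ has an ordered list of distinct sites, whose first element is its *base* $b_h$. It *covers* certain pairs $(i,x)$ of an item and a listed site. Whenever $h$ covers $(i,x)$, we require that
$$s_i(y)\le(1+\varepsilon)s_i(x)\quad\text{for every site $y$ up to and including $x$ in the list.} \tag{2}$$

An *$(\alpha,k)$-decomposition* consists of a set $\mathcal H$ of hubs and a partition of $\mathcal I$ into *blocks* and a set of *border items*, with the following properties.

- **(H1)** $|\mathcal H|\le\alpha\hat m$.
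- **(H2)** The items of any $q$ blocks, together with all border items, can be packed in polynomial time into at most $kq+O(\varepsilon)\hat m$ feasible bins.
- **(H3)** If $i$ and $i'$ are in different blocks, then for every site $x$, some hub covers $(i,x)$ or $(i',x)$.

### 3.1. Metric Model

A base $b$ and a radius $\nu\ge0$ define a hub. It lists all sites by their distance from $b$, and it covers $(i,x)$ if
$$\min\{d(p_i,b),d(x,b)\}\le\nu\quad\text{and}\quad d(p_i,x)\ge2\nu/\varepsilon. \tag{3}$$
Property (2) holds, because a site $y$ listed no later than $x$ satisfies
$$d(p_i,y)\le d(p_i,b)+d(b,x)\le d(p_i,x)+2\nu\le(1+\varepsilon)d(p_i,x).$$

**Lemma 3.** *In the metric model, for every constant $\alpha\in(0,\varepsilon]$, an $(\alpha,k)$-decomposition with constant $k$ can be computed in polynomial time.*

*Proof.* Metric facility location with weighted clients has a 3-approximation algorithm [16]. With opening cost 1, the sites of $\hat{\mathcal S}$ give a solution of cost at most $2\hat m$. We can therefore compute $\mathcal F\subseteq\mathcal X$ with
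$$|\mathcal F|+\sum_i\delta_i(f_i)\le6\hat m,$$
where $f_i$ is a site of $\mathcal F$ nearest to $p_i$. Place mass 1 at each site of $\mathcal F$, and add mass $|s_i(f_i)|$ at $p_i$ for each item $i$. Writing $M(\cdot)$ for mass, we have $M(\mathcal X)\le(D+5)\hat m$. Set $\kappa=\lceil\Gamma(D+5)/\alpha\rceil$.

*Construction.* Let $\mathcal X_1=\mathcal X$. While $M(\mathcal X_t)\ge\kappa$, perform step $t$ as follows.

Choose a ball of minimum radius whose intersection with $\mathcal X_t$ has mass at least $\kappa$. Let $o_t\in\mathcal X$ be its center and $r_t$ its radius. If $r_t>0$, the concentric ball of radius $3r_t$ is covered by $\lambda^2$ balls of radius $3r_t/4$. By minimality, its mass within $\mathcal X_t$ is less than $\lambda^2\kappa$.

Consider the rings
$$\{x\in\mathcal X_t:\ R-2\varepsilon r_t<d(o_t,x)\le R+\varepsilon r_t\}$$
for $R=(1+3g\varepsilon)r_t$ and $g=0,\dots,\lfloor1/(3\varepsilon)\rfloor$. They are disjoint, so some $R_t\in[r_t,2r_t]$ gives a ring $\mathcal Z_t$ of mass at most $3\varepsilon\lambda^2\kappa$. If $r_t=0$, the ring is empty.

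Define the *region* $\mathcal Y_t=\{x\in\mathcal X_t:d(o_t,x)\le R_t\}$, and set $\mathcal X_{t+1}=\mathcal X_t\setminus\mathcal Y_t$. An item due in $\mathcal Y_t$ is a border item if $d(o_t,p_i)>R_t-\varepsilon r_t$. The other items due there form one block if $r_t>0$, and singleton blocks if $r_t=0$. Finally, set $\nu_t=\varepsilon^2r_t/4$. Create a hub of radius $\nu_t$ at every point of a $\nu_t$-net of the ball of radius $2r_t$ around $o_t$.

When the process stops, the remaining sites form a last region, of mass less than $\kappa$. Its items form one block.

*Proof of (H1).* There are at most $M(\mathcal X)/\kappa$ steps, and each creates at most $\Gamma$ hubs.

*Proof of (H3).* Name the items so that the region $\mathcal Y_t$ of $i$ is not later than that of $i'$. It is not the last region. If $d(p_i,x)\ge\varepsilon r_t/2=2\nu_t/\varepsilon$, the net point nearest to $p_i$ covers $(i,x)$.

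Otherwise, $r_t>0$, so $i'$ is due in a later region. Since $i$ is not a border item, $d(p_i,p_{i'})>\varepsilon r_t$. Hence $d(p_{i'},x)>\varepsilon r_t/2$. Moreover, $d(o_t,x)\le2r_t$. The net point nearest to $x$ therefore covers $(i',x)$.

*Proof of (H2).* Let $p_i\in\mathcal Y_t$ and $f_i\in\mathcal Y_{t'}$. Suppose that $t\ne t'$ or that $i$ is a border item. We claim that $f_i$ lies in a ring, or some base is within distance $2d(p_i,f_i)$ of $p_i$.

Let $u=\min\{t,t'\}$ and assume that $f_i\notin\mathcal Z_u$. Since $f_i\in\mathcal X_u$, there are two cases.

- If $d(o_u,f_i)\le R_u-2\varepsilon r_u$, then $t'=u$. Item $i$ is a border item of step $u$ or is due in a later region, so $d(o_u,p_i)>R_u-\varepsilon r_u$.
- If $d(o_u,f_i)>R_u+\varepsilon r_u$, then $t=u$, so $d(o_u,p_i)\le R_u$.

In both cases, $d(p_i,f_i)>\varepsilon r_u\ge\nu_u$, and one of the two sites is within distance $\nu_u$ of a base. The claim follows.

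Now select $q$ blocks. Give each selected singleton from a step of radius zero its own bin. By the claim, every other item to be packed has size at most $2s_i(f_i)$ at a base, at a site of $\mathcal F$ in a ring, or at a site of $\mathcal F$ in its own selected region. Border items are due in rings, and each of these selected regions has mass at most $\lambda^2\kappa$. By Lemma 1, the total number of bins is at most
$$|\mathcal H|+4\sum_tM(\mathcal Z_t)+4\lambda^2\kappa q\le O(\varepsilon)\hat m+4\lambda^2\kappa q.$$
Thus, $k=4\lambda^2\kappa$ suffices. ∎

### 3.2. Curve Model

A cut between times $\tau$ and $\tau+1$ defines two hubs. The first lists $\tau+1,\tau+2,\dots$ and covers $(i,x)$ if $p_i\le\tau<x$. The second lists $\tau,\tau-1,\dots$ and covers $(i,x)$ if $x\le\tau<p_i$. Monotonicity gives (2).

**Lemma 4.** *In the curve model, for every constant $\alpha\in(0,\varepsilon]$, an $(\alpha,k)$-decomposition with constant $k$ can be computed in polynomial time.*

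*Proof.* By replacing each time with consecutive identical copies, we may assume that due times are distinct. For an interval $[a,b]$, let
$$W[a,b]=\sum_{i:\,p_i\in[a,b]}\min\{|s_i(a)|,|s_i(b)|\}.$$
Partition the horizon into *cells* from left to right. A cell starting at $a$ ends at the first $b$ with $W[a,b]>1$, or at the end of the horizon if there is no such $b$.

The items of a cell fit in three bins. Those due before $b$ go to the better of $a$ and $b-1$, which is feasible because $W[a,b-1]\le1$. An item due at $b$ travels alone.

Every cell except possibly the last either contains a delivery of $\hat{\mathcal S}$ or, by monotonicity, contributes more than 1 to the sum in (1). There are therefore at most $(D+1)\hat m$ cells before the last one. Make a cut after every $\kappa=\lceil2(D+1)/\alpha\rceil$ of them. The resulting intervals define the blocks, and there are no border items.

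Then (H1) holds, and (H2) holds with $k=3\kappa$. Items of different blocks are separated by a cut. Any site is on the opposite side of that cut from one of them, which gives (H3). ∎

## 4. Hub Algorithm

Next, we present an algorithm that uses only (2) and (H1)–(H3). Section 4.1 describes its linear program, Section 4.2 solves the program, and Section 4.3 converts the solution into bins.

### 4.1. Algorithm Description

**Types.** Set $\beta=\varepsilon(1+1/\varepsilon)^{-D}$. Each nonnegative vector $s$ with $|s|\le1+\varepsilon$ receives an *amount* $a$ and a *type* $v$.

- If $|s|>\varepsilon\beta$, then $a=1$. The type is $s$ rounded up to multiples of $\varepsilon^2\beta$, and is called *large*.
- Otherwise, $a=|s|/\beta\le\varepsilon$. The type is $s/a$ rounded up to multiples of $\varepsilon\beta$, and is called *small*. The zero vector gets the small type $\beta\mathbf 1$.

Large and small types are regarded as distinct even if they are equal as vectors. In both cases,
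$$s\le av\le s+\varepsilon|s|\mathbf 1\qquad\text{and}\qquad\varepsilon\beta\le|v|\le2. \tag{4}$$
The number $T$ of types is constant. At most $\varepsilon/\beta$ of them are small, and each of those has $|v|=\beta$. Set $\sigma=(2D+2)\varepsilon\le1$ and $C=2D/(\varepsilon\beta)$.

**Levels.** We compute an $(\alpha_e,k_e)$-decomposition, with hub set $\mathcal H_e$, for each level $e=1,\dots,1/\varepsilon+1$. The parameters are defined recursively by
$$\alpha_1=\varepsilon/\Gamma,\qquad K_e=k_e/\varepsilon,\qquad\alpha_{e+1}=\min\{\alpha_e/2,\ \varepsilon^2/(TCK_e)\}.$$
For a fixed level $e\le1/\varepsilon$, we use its blocks and border items, and write $k=k_e$ and $K=K_e$. The blocks communicate through the much smaller hub set $\mathcal H^+=\bigcup_{e'>e}\mathcal H_{e'}$. It satisfies
$$|\mathcal H^+|\le2\alpha_{e+1}\hat m\le\varepsilon\hat m/\Gamma. \tag{5}$$

**Requests and offers.** A *lane* is a pair $\ell=(h,v)$ of a hub in $\mathcal H^+$ and a type. We write $v_\ell=v$ and order the sites of the lane as in the list of $h$.

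Item $i$ may make a *request* $(h,x)$ if $h\in\mathcal H^+$ covers $(i,x)$ and $s_i(x)\le\mathbf 1$. Its *reserved size* is then $(1+\varepsilon)s_i(x)$. If this vector has amount $a$ and type $v$, the request adds $a$ to the *demand* of lane $(h,v)$ at $x$.

A bin at $x$ may offer *slots* in the lanes that list $x$. A slot in lane $\ell$ has size $v_\ell$ and adds 1 to the *supply* of $\ell$ at $x$. An *offer* is a multiset of slots of total size at most $(1+\sigma)\mathbf 1$. The values $|v_\ell|$ of its slots sum to at most $2D$. Hence, an offer has at most $C$ slots, and there are polynomially many offers.

**Plans.** A *plan* for a block has at most $K$ bins, each with a site and an offer. It gives each item of the block one of three *destinations*:

- one of its bins, in which case the item belongs to that bin's *core*;
- a request;
- the base of a hub in $\mathcal H_e$, in which case the item is *rejected*.

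Let $x_i$ be the site of the destination of $i$. A plan must satisfy two conditions.

- **(P1)** In each bin, the core has size at most $\mathbf 1$. The core and the offer together have size at most $(1+\sigma)\mathbf 1$.
- **(P2)** The items of the block satisfy $\sum_i|s_i(x_i)|\le2K$.

The *price* of a plan is its number of bins plus $2\sum|s_i(x_i)|$, where the sum is over its rejected items. Each block also has a *reset plan* of price $k$, with no demand or supply, which stands for packing the block by (H2). Finally, a *spare bin* has a site, an offer, no core, and price 1.

The linear program has a variable $y_\pi\ge0$ for each plan and a variable $z_b\ge0$ for each possible spare bin:
$$
\begin{aligned}
\min\quad&\sum_\pi\operatorname{price}(\pi)\,y_\pi+\sum_bz_b\\
\text{s.t.}\quad&\sum_{\pi\text{ for block }t}y_\pi=1&&\text{for each block }t,\\
&\operatorname{demand}_\ell(x)\le\operatorname{supply}_\ell(x)&&\text{for each lane $\ell$ and listed site }x.
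\end{aligned}\tag{LP}
$$
Here, demand and supply are summed over plans and spare bins with weights $y$ and $z$.

**Algorithm 1** (Hub Algorithm). For each level $e\le1/\varepsilon$ and each guess of $\hat m$ in $\{1,\dots,n\}$:

1. Solve (LP) using relaxed plans (Lemma 6).
2. Select one plan per block and an integral collection of spare bins (Lemma 7).
3. Assign requests to slots and pack the leftover items (Lemma 8).
4. For Theorems 12 and 13, refine the schedule (Section 5).

Return the smallest schedule produced by a successful iteration.

### 4.2. Plan Computation

Lemma 5 bounds the value of (LP). Lemma 6 computes a comparably good solution.

**Lemma 5.** *For some level $e\le1/\varepsilon$, the value of (LP) is at most $(1+6D\varepsilon)\hat m$.*

*Proof.* Call item $i$ *$e$-critical* if $e$ is the highest level with a hub covering $(i,\hat x_i)$. By (1), there is an $e\le1/\varepsilon$ whose critical items satisfy $\sum|s_i(\hat x_i)|\le\varepsilon D\hat m$. Fix this level and delete its border items from $\hat{\mathcal S}$. Treat each remaining item as follows.

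- If a hub $h\in\mathcal H^+$ covers $(i,\hat x_i)$, the item makes the request $(h,\hat x_i)$.
- If it is $e$-critical, reject it to the base of a covering hub in $\mathcal H_e$. By (2), all rejections together have price at most $4\varepsilon D\hat m$.
- Otherwise, keep it in the core of its bin.

No hub of $\mathcal H_e$ covers $(i,\hat x_i)$ for a core item $i$. By (H3), each nonempty core therefore lies in a single block. Assign the bin to that block. Bins with empty cores become spare bins.

Reset every block that has more than $K$ bins or whose items satisfy $\sum|s_i(\hat x_i)|>K$. Remove its items and turn its bins into spare bins. There are at most $(D+1)\hat m/K$ such blocks, so their total price is at most $(D+1)\varepsilon\hat m$. The other blocks satisfy (P2), by (2).

It remains to choose the offers. Consider the requesting items of one bin of $\hat{\mathcal S}$, and let $G\le\mathbf 1$ be their total size. Offer one slot in the appropriate lane for each request of a large type. For a small type $v$ with total amount $a_v>0$, offer $\lceil a_v\rceil$ slots. Choose the hub of each of these slots at random, in proportion to the amounts of type $v$ requested through the different hubs. Expected supply is then at least demand in every lane and at every site.

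By (4), in every outcome the offer has size at most
$$(1+\varepsilon)(G+\varepsilon D\mathbf 1)+(\varepsilon/\beta)\beta\mathbf 1\le G+\sigma\mathbf 1.$$
So (P1) holds in every outcome. The probabilities of the plans and the expected numbers of spare bins form a solution of (LP). Its value is at most $\hat m+(5D+1)\varepsilon\hat m$. ∎

From now on, we analyze the iteration with this level and the correct guess. To solve the program, we admit *relaxed plans*. They need not satisfy (P2), and they are defined according to one of two modes.

- **Tolerant mode.** For a given $\gamma\in(0,\varepsilon]$, both bounds in (P1) are increased by $\gamma\mathbf 1$.
- **Exact mode**, for $D=1$. Condition (P1) holds, and we set $\gamma=0$. Some items may be *set aside*, at no price and with no demand. Their number is at most the number of bins of the plan. Each must have two distinct possible destinations at whose sites it costs at most $\eta=\varepsilon/K$.

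Ordinary plans and reset plans count as relaxed plans in both modes.

**Lemma 6.** *A solution of (LP) over relaxed plans, with polynomial support and value at most $V=(1+7D\varepsilon)\hat m$, can be computed in polynomial time. In tolerant mode, the time is also polynomial in $1/\gamma$.*

*Proof.* The dual maximizes $\sum_t\xi_t$ over variables $\xi_t$ and $u_{\ell,x}\ge0$. It has polynomially many constraints for spare bins and reset plans. Every other plan $\pi$ for block $t$ gives the constraint
$$\xi_t\le\operatorname{price}(\pi)+\sum_{\ell,x}u_{\ell,x}\big(\operatorname{demand}^\pi_\ell(x)-\operatorname{supply}^\pi_\ell(x)\big). \tag{6}$$
Given $u\ge0$ and a block, we first find a relaxed plan whose right-hand side is no larger than that of any ordinary plan.

Enumerate the sites and offers of the at most $K$ bins. What remains is to choose the destinations. Each choice contributes a nonnegative term to (6), and (P1) imposes at most $D$ packing constraints per bin.

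In tolerant mode, round the sizes in these constraints down to multiples of $\gamma/n$. A dynamic program over the items, with at most $(n/\gamma+1)^{DK}$ load vectors, solves the rounded problem optimally. The true loads exceed the rounded ones by at most $\gamma$.

In exact mode, (P2) allows at most $2K/\eta$ items to cost more than $\eta$ at their destinations. Enumerate these items and their destinations. Restrict every other item to destinations where it costs at most $\eta$, and compute an optimal vertex of the fractional assignment program. This program has one row per item and one per bin. Hence, the number of items split between several destinations is at most the number of bins. Setting them aside gives a relaxed plan and does not increase (6).

Now add $\sum_t\xi_t\ge V$ to the dual constraints. By Lemma 5, the system is infeasible. For any query point, we can therefore return a violated constraint, possibly one belonging to a relaxed plan. Given such an oracle for inequalities of polynomial encoding length, the ellipsoid method finds an infeasible subsystem of polynomial size in polynomial time [12]. Restrict (LP) to the relaxed plans of this subsystem, all reset plans, and all spare bins. This program is feasible, and by duality its value is less than $V$. ∎

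### 4.3. Approximability

Lemma 7 shows that a few aggregate constraints per lane suffice to coordinate the blocks. Lemma 8 uses this to fill the slots.

**Lemma 7.** *In polynomial time, we can select one relaxed plan per block and an integral collection of spare bins, of total price at most $(1+O(\varepsilon))\hat m$, with the following property. In each prefix of each lane $\ell$, demand exceeds supply by at most a number $E_\ell\ge0$, where*
$$\sum_\ell(E_\ell+1)|v_\ell|=O(\varepsilon)\hat m.$$

*Proof.* Take the solution of Lemma 6, and let $A_\ell$ be its total demand in lane $\ell$. Demand is at most supply, and the fractional number of bins is at most $V$. Therefore,
$$\sum_\ell A_\ell|v_\ell|\le2DV. \tag{7}$$

For $g=1,\dots,1/\varepsilon$, let $x_g$ be the first site of the lane at which cumulative demand reaches $g\varepsilon A_\ell$. Replace the constraints of the lane by equations that fix the following quantities at their current values:

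- the total demand;
- the demand strictly before each $x_g$;
- the supply up to and including each $x_g$.

Consider any nonnegative solution of these equations and the prefix ending at a site $x$. Let $g$ be the largest index for which $x_g$ is in the prefix, with $g=0$ if there is none. The prefix has supply at least $g\varepsilon A_\ell$. Its demand is at most $(g+1)\varepsilon A_\ell$, because it ends before $x_{g+1}$ or $g=1/\varepsilon$. So its deficit is at most $\varepsilon A_\ell$.

Let $Q$ be the number of new equations. Then $Q\le(3/\varepsilon)T|\mathcal H^+|$, and (5) and the choice of $\alpha_{e+1}$ give
$$QKC\le6\varepsilon\hat m. \tag{8}$$

Compute an optimal basic solution of the new program, using the columns from Lemma 6. Its value is at most $V$. If there are $N$ blocks, it has at most $N+Q$ positive variables, and every block accounts for at least one. Thus, the number of blocks using several plans, plus the number of positive $z$-variables, is at most $Q$.

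Reset these blocks and round the $z$-variables down. The price increases by at most $kQ$, no demand increases, and the total supply falls by at most $QKC$. Let $E_\ell$ be $\varepsilon A_\ell$ plus the supply lost in lane $\ell$. There are at most $Q$ lanes and $|v_\ell|\le2$. The lemma now follows from (7) and (8). ∎

Call the bins selected in Lemma 7 *main bins*. An item placed in one of their slots is a *guest*. A set-aside item is *shared* if it costs at most $\eta$ at two distinct bins of its plan. Shared items occur only in exact mode, and each plan has at most $K$ of them.

**Lemma 8.** *All items except the shared ones can be packed in polynomial time into at most $(1+O(\varepsilon))\hat m$ bins, so that:*

*(a) every bin other than a main bin is feasible;*

*(b) the size of every guest is at most its reserved size;*

*(c) in each main bin, the core has size at most $(1+\gamma)\mathbf 1$, and the core plus the reserved sizes of the guests is at most $(1+(2D+5)\varepsilon)\mathbf 1$.*

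*Proof.* In each lane $\ell$, sort the requests and the slots in lane order. For a requesting item $i$, let $P_i$ be the total amount up to and including its own. If $P_i\le\lceil E_\ell\rceil$, declare $i$ an *overflow item*. Otherwise, assign it to slot number $\lceil P_i\rceil-\lceil E_\ell\rceil$.

Suppose that $i$ requested site $x$, and let $S$ be the number of slots up to and including $x$. Lemma 7 gives $P_i\le E_\ell+S$. Hence, the assigned slot exists and is no later than $x$. Property (2) proves (b).

A slot of a large type receives at most one item. A slot of a small type receives a total amount of at most $1+\varepsilon$. By (4), the reserved sizes in a bin sum to at most $1+\varepsilon$ times the size of its offer. They therefore exceed the offer by at most $2\varepsilon\mathbf 1$. Since $\sigma+\gamma+2\varepsilon\le(2D+5)\varepsilon$, this proves (c).

We pack the remaining items in additional feasible bins.

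- Border items and reset blocks are packed by (H2). This takes the price of the reset plans plus $O(\varepsilon)\hat m$ bins.
- Rejected items are packed by Lemma 1. This takes their price plus at most $|\mathcal H_e|$ bins.
- Overflow items are sent to the bases of their hubs. By (2) and (4), their values $|s_i|$ there sum to at most $\sum_\ell(E_\ell+1)|v_\ell|$. Lemma 1 packs them into $O(\varepsilon)\hat m$ bins.
- A set-aside item that is not shared costs at most $\eta$ at the site of a request or at a base. It thus costs at most $2\eta$ at some base. There are no more such items than main bins, so Lemma 1 packs them into $O(\varepsilon)\hat m$ bins.

The total number of bins exceeds the price in Lemma 7 by at most $O(\varepsilon)\hat m$. ∎

**Theorem 9.** *Consider the metric model with fixed doubling dimension, or the curve model, with a fixed number of volume constraints. For every fixed $\varepsilon>0$, a polynomial-time algorithm packs all items into at most $(1+\varepsilon)\hat m$ bins. Each bin exceeds the inventory bound and each volume capacity by a factor of at most $1+\varepsilon$.*

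*Proof.* Apply Lemma 8 in tolerant mode with $\gamma=\varepsilon$. There are no shared items. ∎

## 5. Schedule Refinement

This section assumes $D=1$ and removes the overload caused by guests. Afterwards, each main bin may need help with one removed guest or with shared items, but never with both. Lemmas 10 and 11 show that either kind of help costs about half a bin at most.

By Lemma 8, the core and the reserved sizes of a main bin sum to at most $1+7\varepsilon$. Call the bin *open* if its reserved sizes sum to more than $8\varepsilon$, and *closed* otherwise.

**Algorithm 2** (Refinement).

1. Remove all guests from each closed bin.
2. From each open bin, remove guests one at a time until their reserved sizes sum to more than $8\varepsilon$. The last removed guest is the bin's *pivot*.
3. Send the removed guests other than pivots to the bases of their hubs, and pack them by Lemma 1.
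4. Pack the pivots by Lemma 10 and the shared items by Lemma 11.

After Step 2, an open bin costs at most $1-\varepsilon$, and a closed bin contains only its core. The items of Step 3 have reserved size at most $8\varepsilon$ per main bin. By (2) and (5), that step uses $O(\varepsilon)\hat m$ bins.

**Lemma 10.** *Let $m_o$ be the number of open bins. In polynomial time, the pivots can be packed into at most*

*(a) $O(\varepsilon)\hat m$ feasible bins, in the metric model with equal weights;*

*(b) $m_o/2+O(\varepsilon)\hat m$ feasible bins, in the curve model or in a normed space of fixed dimension with arbitrary weights.*

*Proof.* Each pivot $i$ has a request $(h,x_i)$ such that $h$ covers $(i,x_i)$ and $\delta_i(x_i)\le1$.

(a) Let $w$ be the common weight. By (2), $d(p_i,b_h)\le2/w$. For each $h\in\mathcal H^+$, take an $(\varepsilon/w)$-net of the ball of radius $2/w$ around $b_h$. Every pivot costs at most $\varepsilon$ at some net point. By Lemma 1 and (5), the number of bins is at most $\Gamma|\mathcal H^+|+2\varepsilon m_o=O(\varepsilon)\hat m$.

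(b) While two unpacked pivots fit together at some site, give them a bin. Deliver the rest alone. By (5), it suffices to show that only $O(1)$ pivots per hub remain unpaired.

In the curve model, any two pivots of one hub fit together. By symmetry, suppose that $p_i\le p_{i'}\le\tau<x_i$, where the hub's cut follows time $\tau$. A bin at $p_{i'}$ then costs $\delta_i(p_{i'})\le\delta_i(x_i)\le1$.

In a normed space, fix a hub of radius $\nu$ and take its base as the origin. By (3), a pivot with $\|p_i\|\le\nu$ costs at most $\varepsilon/2$ at the base. At most one such pivot remains unpaired.

Every other pivot has $\|x_i\|\le\nu$ and $\|p_i\|\ge(2/\varepsilon-1)\nu\ge2\nu$, with $p_i\ne0$. Consider two of them, $p_i=au$ and $p_{i'}=a'u'$, where $u,u'$ are unit vectors and $0<a\le a'$. If $\|u-u'\|\le1/2$, then
$$\|p_{i'}-p_i\|\le(a'-a)+a\|u'-u\|\le a'-a/2\le a'-\nu\le\|p_{i'}-x_{i'}\|.$$
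The two pivots therefore fit together at $p_i$. So the directions of the unpaired pivots are more than $1/2$ apart, and a volume comparison bounds their number by $5^\Delta$. ∎

**Lemma 11.** *Let $m_c$ be the number of closed bins. In either model, the shared items can be packed feasibly in polynomial time, using the open bins and at most $m_c/2$ new bins.*

*Proof.* Treat each plan separately. For each of its shared items, fix two bins of the plan at which the item costs at most $\eta$. If one of them is open, put the item there. An open bin gains at most $K\eta=\varepsilon$ and remains feasible.

If items remain, build a spanning tree on the closed bins of the plan. Use the path in time order in the curve model, and a minimum spanning tree in the metric model. Color the tree properly with two colors. For every bin of the smaller color class, open a *twin* at the same site.

Consider a remaining item with closed bins $j$ and $j'$. In the curve model, the path from $j$ to $j'$ contains a bin with a twin. By monotonicity, the item costs at most $\eta$ there.

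In the metric model, the tree joins $j$ to a nearest other closed bin $j''$, and one of $j,j''$ has a twin. Writing $\mu_j$ for the site of bin $j$, we have
$$d(\mu_j,\mu_{j''})\le d(\mu_j,\mu_{j'})\le2\eta/w_i.$$
Hence, the item costs at most $3\eta$ at that twin.

Each twin thus receives cost at most $3K\eta=3\varepsilon\le1$. ∎

**Theorem 12.** *Consider the metric model with fixed doubling dimension, equal weights and no volumes, and fix $\varepsilon>0$. Given $\gamma>0$, the items can be packed into at most $(1+\varepsilon)\hat m$ bins of cost at most $(1+\gamma)B$, in time polynomial in the input size and $1/\gamma$. If the costs and $B$ are integers, at most $(1+\varepsilon)\hat m$ feasible bins can be computed in time polynomial in the input size and $B$.*

*Proof.* We may assume that $\gamma\le\varepsilon$. Run Algorithm 1 in tolerant mode and refine the schedule with Lemma 10(a). There are no shared items, and the refinement adds $O(\varepsilon)\hat m$ bins. Closed bins cost at most $(1+\gamma)B$, and all other bins are feasible.

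For integer costs, choose $\gamma=\min\{\varepsilon,1/(2B)\}$. An integer cost of at most $B+1/2$ is at most $B$. ∎

**Theorem 13.** *For every fixed $\varepsilon>0$, container delivery scheduling without volumes has a polynomial-time $(3/2+\varepsilon)$-approximation algorithm in each of the following settings:*

1. *metrics of fixed doubling dimension, with equal weights;*
2. *normed spaces of fixed dimension, with rational distances and arbitrary weights;*
3. *the curve model.*

*Unless $\mathcal P=\mathcal{NP}$, none of these settings admits a polynomial-time ratio below $3/2$, even asymptotically.*

*Proof.* Run Algorithm 1 in exact mode and refine the schedule. Closed bins are feasible because $\gamma=0$, and all other bins are feasible by construction. Lemma 8 gives $m_o+m_c\le(1+O(\varepsilon))\hat m$. By Lemmas 8, 10 and 11, the number of bins is at most
$$(1+O(\varepsilon))\hat m+\frac{m_o}{2}+\frac{m_c}{2}\le\Big(\frac32+O(\varepsilon)\Big)\hat m.$$
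Each setting contains the instances of Theorem 2, which gives the lower bound. ∎

Euclidean distances between rational points may be irrational. Rounding them up to a sufficiently fine grid gives a metric of bounded doubling dimension and changes the cost of any bin negligibly. Theorem 9 and the first part of Theorem 12 therefore hold for Euclidean distances as well.

## 6. Concluding Remarks

Without volumes, the approximation threshold of container delivery scheduling is $3/2$. It remains $3/2$ when orders are spread over a normed space of fixed dimension, and when each order on the time line has its own cost curves. For equal weights, the barrier comes from numerical precision. It disappears if the costs are integers and $B$ is polynomially bounded, or if an inverse-polynomial violation is tolerated.

Several questions remain. Theorem 9 needs slightly enlarged containers, and we do not determine the best ratio when both volumes and inventory costs are bounded exactly. For arbitrary weights in general doubling metrics, our schedules also exceed the bound slightly, because the pairing in Lemma 10(b) uses a norm. Finally, Section 4 applies to any cost model with hub decompositions. Constructing them for planar graphs would extend Theorem 9 to road networks.

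## Appendix A. Nomenclature

| Name | Description |
|---|---|
| **Problem definition** | |
| $\mathcal I$, $\mathcal X$ | Items and sites |
| $p_i$, $w_i$ | Due site and weight of item $i$ |
| $\delta_i(x)$, $s_i(x)$ | Cost and size vector of item $i$ at site $x$ |
| $D$ | Number of constraints per bin |
| $\hat m$, $\hat x_i$ | Number of bins and site of item $i$ in an optimal solution |
| **Decompositions (Section 3)** | |
| $\lambda$, $\Gamma$ | Doubling constant and bound on net size |
| $b_h$, $\nu$ | Base and radius of a hub |
| $\mathcal Y_t$, $\mathcal Z_t$ | Region and ring of step $t$ |
| **Algorithm (Sections 4 and 5)** | |
| $\mathcal H_e$, $\mathcal H^+$ | Hubs of level $e$ and of all higher levels |
| $k$, $K$ | Price of a reset and bound on the bins of a plan |
| $T$, $C$ | Number of types and bound on the slots of an offer |
| $E_\ell$ | Bound on the prefix deficits of lane $\ell$ |
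| $\gamma$, $\eta$ | Tolerance and cost threshold for set-aside items |
| $m_o$, $m_c$ | Numbers of open and closed bins |
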